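# Between Top-$k$ and Hitting Set: Quadratic Lower Bounds for Differentially Private Domain Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Joseph, and Raman (2026) give unknown-domain algorithms for top-$k$ and $k$-hitting set whose additive error scales as $k^{3/2}/\epsilon$ in the output size $k$. The approximation factors are $1$ and $1-1/e$, and the second loss is purely computational. We show that for objectives between these two, privacy itself limits the factor. Suppose each user splits their items into baskets, and the goal is to hit many baskets. For every $\zeta>0$, some constant factor below $1$ then requires error $\Omega(k^2/\epsilon)$ on a universe of size at most $\exp(k^\zeta)$. For matroid rank utilities, every constant factor above $e/(e+1)$ requires error $\Omega(k^2\log|V|/\epsilon)$ on a universe $V$ of size $\exp(\mathrm{poly}(k))$, matching the exponential mechanism. For submodular utilities with unit marginals, the error becomes quadratic at every constant factor above $1-1/e$, already on $O(k)$ items. The bounds hold for large $k$, $\epsilon\le1$, and $\delta$ at most a small constant times $\epsilon$, against algorithms with unlimited running time.

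## 1 Introduction

Before analyzing sensitive queries or purchases, an analyst often has to choose a small set of items to work with. Dick et al. (2026) study two versions of this task under differential privacy (DP) when the domain is unknown. In top-$k$, a user contributes the number of their items that are selected. In $k$-hitting set, a user contributes $1$ if any of their items is selected.

Both of their algorithms discover a domain and then select from it greedily. If users hold at most $\Delta$ items and there are $M$ distinct items, the additive error is $\tilde O((k\sqrt\Delta+k^{3/2}\log M)/\epsilon)$. The approximation factor is $1$ for top-$k$ and $1-1/e$ for hitting set (their Theorems 4.3 and 4.5). The hitting set analysis needs only that each user's utility is monotone and submodular with marginals at most $1$.

With unlimited running time, hitting set also admits factor $1$. This suggests a common strengthening of the two theorems: factor $1$ with error about $k^{3/2}\log M/\epsilon$ for the objectives in between. For example, a user's items may fall into several categories, and we may want to represent as many of each user's categories as possible.

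**Our Contributions.** We prove that no such strengthening exists, and we bound how far the factor $1-1/e$ can be raised. We consider three nested classes of users, each containing both top-$k$ and hitting set. On a universe $V$, all three admit factor $1-1/e$ with error $\tilde O(k^{3/2}\log|V|/\epsilon)$ (Proposition 3.1). The table lists our lower bounds. Here $\zeta,\eta>0$ are small constants, $k$ is large, $\epsilon\le1$, and $\delta/\epsilon$ is at most a small constant.

| Users | Factor | Size of $V$ | Additive error | Theorem |
|---|---|---|---|---|
| Basket | some $\gamma_0(\zeta)<1$ | $\le\exp(k^\zeta)$ | $\Omega(k^2/\epsilon)$ | 4.1 |
| Matroid | $\frac e{e+1}+\eta$ | $\exp(\mathrm{poly}(k))$ | $\Omega(k^2\log\lvert V\rvert/\epsilon)$ | 4.2 |
| Matroid (infinitely many $k$) | some $\gamma_0<1$ | $2k$ | $\Omega(k^2/\epsilon)$ | 4.3 |
| Submodular | $1-\frac1e+\eta$ | any size $\ge C_\eta k$ | $\Omega(k^2\log(\lvert V\rvert/k)/\epsilon)$ | 4.4 |

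The bounds hold even when $V$ is public, and in that case the last three are tight up to constants. They concern these classes of users, not top-$k$ or hitting set alone. Their constants are very small, so the results are asymptotic.

### 1.1 Related Work

**DP Top-$k$.** Bafna and Ullman (2017) and Steinke and Ullman (2017) prove fingerprinting lower bounds for selection. The latter reach total error of order $k^{3/2}\log M$, which peeling nearly matches. Durfee and Rogers (2019) treat unknown domains. Dick et al. (2026) prove unknown-domain lower bounds of $\tilde\Omega(k/\epsilon)$ for both of their problems.

**DP Submodular Maximization.** The private greedy algorithm comes from Gupta et al. (2010) and Mitrovic et al. (2017). For utilities in $[0,1]$, the known lower bounds are $\Omega(k\log(M/k)/\epsilon)$ under pure DP (Gupta et al., 2010) and $\Omega(k\log(\epsilon/\delta)/\epsilon)$ under approximate DP (Chaturvedi et al., 2023). Zadicario and Milo (2026) give a recent account. Rescaling those instances would violate the unit bound on marginals. For unit marginals and inverse-polynomial $\delta$, we know of no earlier lower bound polynomially larger than $k^{3/2}\log M/\epsilon$.

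**Hard Instances.** Our constructions build on the following tools.

- Theorem 4.1 uses the derivative encoding of Woodruff and Yekhanin (2005).
- Theorem 4.2 combines the partition systems of Feige (1998), the transitivity argument of Raz and Safra (1997), symmetric polynomial shares (Blundo et al., 1992), and the matroids of Balcan and Harvey (2018).
- Theorem 4.3 uses good locally testable codes (Dinur et al., 2022; Panteleev and Kalachev, 2022) and elementary split matroids (Bérczi et al., 2023).
- Theorem 4.4 extends the smooth functions used in query lower bounds (Mirrokni et al., 2008; Li et al., 2020) to exponentially many overlapping optima. Dobzinski and Vondrák (2012) earlier combined such functions with list decoding to prove computational hardness.

## 2 Preliminaries

### 2.1 Notation

In a dataset $W$, user $i$ holds a finite set of items $W_i$ and a utility $f_i$ with $f_i(S)=f_i(S\cap W_i)$. We write
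$$M=\Big|\bigcup_iW_i\Big|,\qquad F(S)=\sum_if_i(S),\qquad \mathrm{Opt}=\max_{|S|\le k}F(S).$$
The dataset is *over* $V$ if every $W_i\subseteq V$. Let $x_+=\max\{x,0\}$. The notation $\tilde O$ hides polylogarithmic factors in $k$ and $1/\delta$.

### 2.2 Differential Privacy

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(W)\in Y]\le e^\epsilon\Pr[\mathcal A(W')\in Y]+\delta$ for every event $Y$ whenever $W$ and $W'$ differ by adding or removing one user.

Throughout, $0<\epsilon\le1$ and $\mu=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Iterating the definition shows that if $W'$ results from adding or removing $\mu$ users, then
$$\Pr[\mathcal A(W)\in Y]\le e\big(\Pr[\mathcal A(W')\in Y]+\delta/\epsilon\big).\tag{1}$$

### 2.3 Objectives Between Top-$k$ and Hitting Set

**Definition 2.2.** User $i$ is

- a *basket user* if $W_i$ is partitioned into baskets and $f_i(S)$ is the number of baskets that $S$ intersects;
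- a *matroid user* if $f_i$ is the rank function of a matroid on $W_i$;
- a *submodular user* if $f_i$ is monotone and submodular, $f_i(\emptyset)=0$, and $f_i(\{x\})\le1$ for all $x$.

Each class contains the previous one. A *top-$k$ user* has singleton baskets. For such users, $\mathrm{Opt}-F(S)$ is the unnormalized top-$k$ missing mass. A *hitting set user* has a single basket.

**Definition 2.3.** An algorithm that outputs at most $k$ items has *factor* $\gamma$ and *error* $\mathrm{err}$ on a class of datasets if $\mathbb E[F(S)]\ge\gamma\,\mathrm{Opt}-\mathrm{err}$ on each of them. It is *sound* if $S\subseteq\bigcup_iW_i$ always holds.

A guarantee that holds with probability $1-p$ implies one in expectation with factor $(1-p)\gamma$. Our lower bounds therefore also cover high-probability guarantees. None of them assumes soundness.

## 3 Upper Bounds

We first record two benchmarks. They use standard ideas: the exponential mechanism (McSherry and Talwar, 2007), private greedy selection, and a null outcome as in Durfee and Rogers (2019). In this section $0<\delta\le1/2$, and $\Delta$ is a public bound on $|W_i|$.

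> **Algorithm 1: Greedy with a Null Outcome**
>
> 1. Set $S=\emptyset$, $\theta=\epsilon/\sqrt{8k\ln(2/\delta)}$, and $K=16k\Delta/\delta$.
> 2. Repeat $k$ times: give each $x\in\bigcup_iW_i\setminus S$ weight $\exp(\theta(F(S+x)-F(S)))$, and give $\bot$ weight $K$. Sample in proportion to weight. Add the result to $S$ unless it is $\bot$.
> 3. Output $S$.

**Proposition 3.1.** For submodular users, Algorithm 1 is sound and $(\epsilon,\delta)$-DP. It has factor $1-1/e$ and error
$$O\left(\frac{k^{3/2}\sqrt{\log(1/\delta)}}{\epsilon}\log\frac{k(M+1)\Delta}{\delta}\right).$$
For top-$k$ users it has factor $1$ with the same error.

**Proposition 3.2.** Suppose users are submodular and $f_i(S)\le R$ whenever $|S|\le k$, where $R\ge1$ is public. There is a sound $(\epsilon,\delta)$-DP algorithm with factor $1$ and error $\frac{Rk}\epsilon\ln\frac{e^2(M+1)\Delta}\delta$. Over a public universe $V$ with $|V|\ge k$, and without soundness, error $\frac{Rk}\epsilon\ln\frac{e|V|}k$ is achievable with $\delta=0$.

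One can always take $R=k$, and $R=1$ suffices for hitting set. Both proofs are in Appendix A.

## 4 Lower Bounds

### 4.1 Basket Users

**Theorem 4.1.** For every $\zeta>0$ there are $\gamma_0<1$ and $c>0$ such that, for all large $k$, there is a universe $V$ with $\ln|V|\le k^\zeta$ and the following property. If $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP algorithm with factor $\gamma_0$ for basket users over $V$ has error at least $ck^2/\epsilon$.

On the same universe, factor $1$ is achievable with error $\tilde O(k^{3/2+\zeta}/\epsilon)$ for top-$k$ and $\tilde O(k^{1+\zeta}/\epsilon)$ for hitting set. For $\zeta<1/2$, the intermediate problem is thus polynomially harder than either extreme.

The proof (Appendix C.1) gives each of $\Omega(k)$ groups of users a random forbidden bit pattern. A locally decodable encoding lets a single set of $k$ items avoid every group's pattern in all $\Omega(k)$ of its baskets. A private algorithm cannot learn the patterns, so it misses a constant fraction of the baskets.

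### 4.2 Matroid Users

For matroid users, the loss begins no later than $e/(e+1)\approx0.731$.

**Theorem 4.2.** For every $\eta\in(0,\frac1{e+1}]$ there is $c>0$ such that, for all large $k$, there is a universe $V$ with $\ln|V|\le k^{1/c}$ and the following property. If $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP algorithm with factor $\frac e{e+1}+\eta$ for matroid users over $V$ has error at least $ck^2\ln|V|/\epsilon$.

The instance has two populations with total values in ratio $e:1$. The first consists of hitting set users, and every codeword of a certain code satisfies all of them. The second consists of matroids that give tiny rank to any codeword inconsistent with a secret.

Suppose that $yk$ of the output items lie outside the codewords that the output overlaps heavily. The first population then receives at most about a $1-ye^{-y}$ fraction of its value. Unless the algorithm guesses secrets, the second receives at most about a $y$ fraction. The optimum is $e+1$, while
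$$e(1-ye^{-y})+y=e+y(1-e^{1-y})\le e\qquad\text{for }0\le y\le1.\tag{2}$$
The full proof is in Appendix C.2.

Theorems 4.1 and 4.2 use very large item sets. For a factor closer to $1$, small sets suffice (Appendix C.3).

**Theorem 4.3.** There are constants $\gamma_0<1$ and $c>0$ such that the following holds for infinitely many $k$. If $|V|=2k$ and $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP algorithm with factor $\gamma_0$ for matroid users over $V$ has error at least $ck^2/\epsilon$.

### 4.3 Submodular Users

For the full class covered by the greedy analysis, we locate the threshold exactly.

**Theorem 4.4.** For every $\eta\in(0,1/e]$ there is $c>0$ such that the following holds for all large $k$ and every finite $V$ with $|V|\ge k/c$. If $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP algorithm with factor $1-1/e+\eta$ for submodular users over $V$ has error at least $ck^2\ln(|V|/k)/\epsilon$.

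When $|V|=\lceil k/c\rceil$, the bound of Dick et al. (2026) is $\tilde O(k^{3/2}/\epsilon)$. For this class, raising their factor by any constant therefore raises the error to order $k^2/\epsilon$. The proof is in Appendix C.4.

## 5 Future Directions

For matroid users, the supremum of the factors achievable with error $\tilde O(k^{3/2}\log|V|/\epsilon)$ lies between $1-1/e$ and $e/(e+1)$. We do not know its value. It is also open whether a separation like Theorem 4.1 holds for basket users on a universe of polynomial size.

## A Proofs of the Upper Bounds

Suppose $X$ is drawn from $n$ outcomes with probability proportional to $e^{w(x)}$. Then $\mathbb E\,w(X)$ equals $\ln\sum_xe^{w(x)}$ minus the entropy of $X$, so
$$\mathbb E\,w(X)\ge\max_xw(x)-\ln n.\tag{3}$$
Below, $W'$ is $W$ plus one user, and an item is *new* if only that user holds it.

*Proof of Proposition 3.1.* First exclude new items from the run on $W'$. In each round the weights on $W'$ exceed those on $W$ by factors in $[1,e^\theta]$, so the probabilities differ by a factor of at most $e^\theta$. We have $\theta\sqrt{2k\ln(2/\delta)}+k\theta(e^\theta-1)\le\epsilon$. By advanced composition (Dwork et al., 2010), the two runs are $(\epsilon,\delta/2)$-indistinguishable.

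Each new item has weight at most $e$. Restoring them changes the run on $W'$ by at most $ek\Delta/K=e\delta/16$ in total variation. Since $\delta/2+e^2\delta/16\le\delta$, privacy follows.

By (3), the expected gain in each round is at least the best available gain minus $\xi=\ln((M+1)K)/\theta$. The best gain is at least $(\mathrm{Opt}-F(S))/k$ by submodularity. Iterating gives $\mathbb E F(S)\ge(1-1/e)\mathrm{Opt}-k\xi$. For top-$k$ users, the best gain in round $j$ is at least the $j$th largest count, which gives factor $1$. ∎

*Proof of Proposition 3.2.* Let $\rho=\delta/(e^2\Delta)$. Sample $S\subseteq\bigcup_iW_i$ with $|S|\le k$ using weights $\rho^{|S|}e^{\epsilon F(S)/R}$.

On $W'$, a set containing a new item $x$ has at most $e\rho$ times the weight of that set without $x$. So a new item appears with probability at most $e\rho\Delta=\delta/e$. All other weights exceed those on $W$ by factors in $[1,e^\epsilon]$. This proves privacy, and (3) with $n\le(M+1)^k$ gives the error.

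For public $V$, take $\rho=1$ and sample among the at most $(e|V|/k)^k$ subsets of $V$ of size at most $k$. ∎

## B Helper Lemmas

When $V=[k]\times\Sigma$, we call $i$ the *position* of item $(i,\sigma)$. A *transversal* has one item at each position. A *position user* has the single basket $\{i\}\times\Sigma$ for some $i$.

**Lemma B.1.** Suppose there are $n_0$ position users for each position, and each item is held by at most $n_0$ other users, all submodular. Every $S$ with $|S|\le k$ can be mapped, without looking at the data, to a transversal $T$ with $F(T)\ge F(S)$.

*Proof.* Let $S$ have $j$ empty positions. Keep one item at each nonempty position. This deletes at most $j$ items and loses at most $jn_0$. Filling the empty positions gains at least $jn_0$. ∎

For the next lemma, let $1/\beta$ be an integer. Let $\mathcal C$ be a family of $k$-subsets of $V$, called *codewords*, with pairwise intersections at most $\alpha k$, where $\alpha<\beta^2/2$. Set $B=6/\beta^2$ and $t=\lfloor\log_B|\mathcal C|\rfloor$, and fix a surjection $\mathrm{tag}:\mathcal C\to[B]^t$.

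A codeword $C$ is *heavy* for $S$ if $|S\cap C|\ge\beta k$. Given $z\in[B]^t$, index $j$ is *exposed* by $S$ if some heavy $C$ has $\mathrm{tag}(C)_j=z_j$.

**Lemma B.2.**

1. A set of size at most $k$ has fewer than $2/\beta$ heavy codewords.
2. Let $z$ be uniform. Let the dataset consist of fixed users and, for each $j\in[t]$, a group of $\mu$ users determined by $(j,z_j)$. If $\delta\le\beta\epsilon/3$, the output of an $(\epsilon,\delta)$-DP algorithm exposes each $j$ with probability at most $2\beta$.

*Proof.* With $2/\beta$ heavy codewords, inclusion–exclusion would give $|S|\ge2k-2\alpha k/\beta^2>k$.

For the second part, remove group $j$. The output is then independent of $z_j$, so it exposes $j$ with probability at most $(2/\beta)/B=\beta/3$. Apply (1) for each $z$ and average. The result is at most $e(\beta/3+\beta/3)\le2\beta$. ∎

## C Proofs of the Lower Bounds

Each proof bounds the average of $\gamma\,\mathrm{Opt}-F(S)$ over a random dataset. Some dataset in the support attains at least this average.

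### C.1 Proof of Theorem 4.1

**Encoding.** Fix an integer $a>\max\{1,2/\zeta\}$, and let $\mathbb F$ be the field of size $q=2^a$. Let $k_0=q^m$ be the largest power of $q$ that is at most $k$. Identify $k_0$ of the $k$ positions with $\mathbb F^m$.

Let $\Sigma$ be the space of $m$-variate polynomials over $\mathbb F$ of total degree at most $m$, and let $V=[k]\times\Sigma$. Since $\dim\Sigma=\binom{2m}m\le4^m\le k^{2/a}$, we have $\ln|V|\le k^\zeta$ for large $k$.

Every function $\mathbb F^m\to\mathbb F_2$ is given by a polynomial $P$ over $\mathbb F$ of total degree at most $m(q-1)$. Let $\sigma_y(P)\in\Sigma$ be the part of $P(y+X)$ of degree at most $m$ in $X$.

There are $D=(k_0-1)/(q-1)\ge k/q^2$ lines through each $u\in\mathbb F^m$. Fix a direction $v$ for each of them. The polynomial $g(\tau)=P(u+\tau v)$ has degree less than $(m+1)(q-1)$. By the Chinese remainder theorem, it is a linear function of its residues modulo $(\tau-\lambda)^{m+1}$ for $\lambda\ne0$. The residue at $\lambda$ is in turn a linear function of $\sigma_{u+\lambda v}(P)$.

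Evaluate at $\tau=0$, and apply an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$. This gives maps $b_{u,v,\lambda}:\Sigma\to\mathbb F_2$, independent of $P$, such that
$$P(u)=\sum_{\lambda\ne0}b_{u,v,\lambda}\big(\sigma_{u+\lambda v}(P)\big).\tag{4}$$

**Dataset.** For each $u$, independently draw a uniform pattern $\pi_u:\mathbb F\setminus\{0\}\to\mathbb F_2$. Create $\mu$ identical users who have, for each line through $u$, the basket
$$\{(u+\lambda v,\sigma):\lambda\ne0,\ b_{u,v,\lambda}(\sigma)\ne\pi_u(\lambda)\}.$$
These baskets are disjoint because the lines meet only at $u$. Add $\mu k_0$ position users for each position.

A transversal misses the basket of a line exactly when its $q-1$ bits on that line equal $\pi_u$. Choose $P(u)=1+\sum_\lambda\pi_u(\lambda)$. By (4), a transversal containing every $(y,\sigma_y(P))$ has a different parity from $\pi_u$ on each line through $u$. It therefore hits every basket, and $\mathrm{Opt}=\mu k_0(k+D)\le2\mu k_0k$.

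**Private algorithms.** By Lemma B.1 and post-processing, we may assume the output is a transversal. If group $u$ is removed, the output is independent of $\pi_u$, and it misses each basket of that group with probability $2^{1-q}$.

Let $\delta\le2^{-q}\epsilon/5$. By (1), the miss probability on the full dataset is at least $2^{1-q}/e-\delta/\epsilon\ge2^{-q-1}$. With $\nu=2^{-q-1}/q^2$, this gives $\mathbb EF(S)\le\mathrm{Opt}-\nu\mu k_0k$. For $\gamma_0=1-\nu/4$, the error is at least $\nu\mu k_0k/2\ge\nu k^2/(4q\epsilon)$. ∎

### C.2 Proof of Theorem 4.2

Choose $\beta\le\eta/15$ with $1/\beta$ an integer, and set
$$r=2\beta^{-3},\qquad A=2\beta^{-4},\qquad\alpha=\beta^8,\qquad d=\lfloor\alpha k\rfloor.$$
We take $k$ large in terms of $\beta$.

**The code.** Let $\mathbb F$ be a prime field with $k\le|\mathbb F|\le2k$, and view $[k]$ as a subset of it. Let $\Sigma$ consist of the symmetric polynomials in $r-1$ variables with individual degrees less than $d$. Put $V=[k]\times\Sigma$, so that $\ln|V|\le k^r$.

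Each symmetric polynomial $P$ in $r$ variables with individual degrees less than $d$ gives a codeword
$$C_P=\{(i,P(i,\cdot)):i\in[k]\}.$$
Distinct codewords share fewer than $d$ items, so Lemma B.2 applies to this family $\mathcal C$.

The two spaces of polynomials have dimensions $\binom{d+r-1}r$ and $\binom{d+r-2}{r-1}$, whose ratio is at least $d/r$. Also $|V|\le|\Sigma|^2$. Hence $\ln|\mathcal C|\ge\frac d{2r}\ln|V|$, and
$$t=\Omega_\eta(k\ln|V|).\tag{5}$$

**The test.** Draw a uniform tuple $I=(i_1,\dots,i_r)\in[k]^r$ and a uniform function $h:\mathbb F\to[r]$. Let $I_{-j}$ be $I$ without its $j$th entry. The *value* of item $(i_j,p)$ in slot $j$ is $p(I_{-j})$. The *test basket* is
$$\{(i_j,p):j\in[r],\ h(p(I_{-j}))=j\}.$$
The codeword $C_P$ has value $P(I)$ in every slot, so it always hits this basket, in slot $h(P(I))$.

Call an item of $S$ *heavy* if it lies in a heavy codeword, and *light* otherwise.

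**Lemma C.1.** If $|S|\le k$ and $S$ has $yk$ light items, then $S$ hits the test basket with probability at most $1-ye^{-y}+8\beta$.

*Proof.* Fewer than $k/A$ positions carry more than $A$ items of $S$. The tuple $I$ contains such a position with probability at most $r/A=\beta$. Delete all items at these positions to obtain $S_0$, keeping the labels heavy and light. It suffices to show that $S_0$ misses with probability at least $ye^{-y}-7\beta$.

Form a graph on $S_0$ in which $(i,p)$ and $(i',p')$ are adjacent if $i\ne i'$ and $p(i',\cdot)=p'(i,\cdot)$ as polynomials.

*Step 1: distinct nonadjacent vertices have at most $Ad$ common neighbors.* Let $(l,p'')$ be adjacent to both $(i,p)$ and $(i',p')$. If $i=i'$, then $(p-p')(l,\cdot)=0$. If $i\ne i'$, symmetry gives
$$p(i',l,\cdot)=p''(i,i',\cdot)=p'(i,l,\cdot),$$
so the nonzero polynomial $p(i',\cdot)-p'(i,\cdot)$ vanishes when its first variable is set to $l$. In either case there are fewer than $d$ choices of $l$, and each carries at most $A$ vertices.

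*Step 2: a clique of size at least $d$ lies in a codeword.* Write its vertices as $(i,p_i)$, and let $D$ be a set of $d$ of its positions. Interpolate in the first variable to get $P$ with individual degrees less than $d$ and $P(i,\cdot)=p_i$ for $i\in D$.

This $P$ is symmetric in its last $r-1$ variables. Also $P(i,j,\cdot)=P(j,i,\cdot)$ for $i,j\in D$, so by the degree bound $P$ is fully symmetric. Any clique vertex $(l,p_l)$ satisfies $p_l(i,\cdot)=p_i(l,\cdot)=P(l,i,\cdot)$ for all $i\in D$. Hence $p_l=P(l,\cdot)$.

*Step 3: the degrees of light vertices sum to at most $3\beta k^2$.* Let $\Gamma(x)$ be the neighborhood of $x$. Let $n(x)$ count ordered pairs of distinct nonadjacent vertices in $\Gamma(x)$. Step 1 gives $\sum_xn(x)\le k^2Ad$. So at most $2Ad/\beta^2\le\beta k$ vertices have $n(x)>\beta^2k^2/2$.

Take any other vertex $x$, and suppose $|\Gamma(x)|\ge2\beta k$. At most $\beta k$ members of $\Gamma(x)$ are nonadjacent to more than $|\Gamma(x)|/4$ other members. Any two of the remaining members have at least $|\Gamma(x)|/2-2>Ad$ common neighbors, so they are adjacent. Together with $x$ they form a clique of size at least $\beta k\ge d$. By Step 2, $x$ is heavy.

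Thus all but $\beta k$ light vertices have degree less than $2\beta k$, which proves Step 3.

*Step 4: the miss probability.* Fix $I$. For $v\in\mathbb F$, let $J_v$ be the set of slots in which some heavy item of $S_0$ has value $v$. Define $J'_v$ likewise for light items, and put $a_v=|J_v|/r$ and $a'_v=|J'_v|/r$. Let $X$ and $Y$ be the averages over $j\in[r]$ of the numbers of heavy and light items of $S_0$ at position $i_j$. Then $\sum_va_v\le X$ and $\sum_va'_v\le Y$.

Over the choice of $h$, the miss probability is $\prod_v(1-|J_v\cup J'_v|/r)$. Each factor lies in $[0,1]$ and is at least
$$1-a_v-a'_v\ \ge\ (1-a_v)e^{-a'_v}-a'_v(a_v+a'_v).$$
Replacing the factors one at a time shows that the product is at least
$$(1-X)_+e^{-Y}-Z,\qquad\text{where }Z=\sum_va'_v(a_v+a'_v).\tag{6}$$

Now average over $I$. We have $\mathbb EX\le1-y$ and $\mathbb EY\le y$. Each position carries at most $2/\beta$ heavy items, so $\operatorname{Var}X\le2/(\beta r)=\beta^2$. By Jensen's inequality,
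$$\mathbb E[(1-X)_+e^{-Y}]\ge(1-\mathbb EX)\,\mathbb Ee^{-Y}-\beta\ge ye^{-y}-\beta.$$

It remains to bound $\mathbb EZ$. Expand $r^2Z$ as a sum over pairs of slots $(j,j')$. The pairs with $j=j'$ contribute at most $2rY$ in total. A pair with $j\ne j'$ contributes at most the number of pairs $(x,x')$ with equal values, where $x$ is a light item in slot $j$ and $x'$ is any item of $S_0$ in slot $j'$.

A given pair of items occupies these slots with probability $k^{-2}$. There are three kinds of pairs.

- At most $3\beta k^2$ pairs are adjacent, by Step 3.
- At most $Ak\le\beta k^2$ pairs share a position.
- For any other pair $(i,p),(i',p')$, the values agree only if the nonzero polynomial $p(i',\cdot)-p'(i,\cdot)$ vanishes at the remaining $r-2$ entries of $I$. By the Schwartz–Zippel lemma, this has probability at most $rd/k\le\beta$.

Hence $\mathbb EZ\le2/r+5\beta\le6\beta$. Substituting into (6) completes the proof. ∎

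The next lemma is a case of the construction of Balcan and Harvey (2018). We include the short proof.

**Lemma C.2.** For every $\mathcal D\subseteq\mathcal C$ there is a matroid on $V$ of rank at most $k$ in which each $C\in\mathcal D$ has rank at most $\beta^2k$ and each $C\in\mathcal C\setminus\mathcal D$ has rank $k$.

*Proof.* Let $b=\lfloor\beta^2k\rfloor$ and $\tau=4/\beta^2$. For $J\subseteq\mathcal D$, let $U_J$ be the union of its members, and let $g(J)=|U_J|-(k-b)|J|$. For $|J|\le2\tau$, inclusion–exclusion gives
$$g(J)\ge|J|(b-\tau\alpha k)\ge|J|\beta^2k/4.\tag{7}$$

Call $T$ independent if $|T|\le k$ and $|T\cap U_J|\le g(J)$ for all $J$ with $|J|<\tau$. This family contains $\emptyset$ and is closed under subsets. To check exchange, take independent sets $T,T'$ with $|T|<|T'|$. The slack
$$s(J)=g(J)-|T\cap U_J|=|U_J\setminus T|-(k-b)|J|$$
is an integer-valued submodular function of $J$. Call $J$ *tight* if $|J|<\tau$ and $s(J)=0$.

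If $J$ and $J'$ are tight, then $s(J\cup J')\le-s(J\cap J')\le0$. If $|J\cup J'|\ge\tau$, then (7) would give $g(J\cup J')\ge k>|T|$, a contradiction. So $J\cup J'$ is tight, and one tight family $J^*$ contains all the others.

Since $|T'\cap U_{J^*}|\le g(J^*)=|T\cap U_{J^*}|$, some $x\in T'\setminus T$ lies outside $U_{J^*}$. Then $T+x$ is independent, so we have a matroid.

Finally, $g(\{C\})=b$ for $C\in\mathcal D$. For $C\notin\mathcal D$ and $|J|<\tau$, (7) gives $|C\cap U_J|\le|J|\alpha k\le g(J)$, so $C$ is independent. ∎

*Proof of Theorem 4.2.* Draw $n_0=\lfloor e\mu tk\rfloor$ independent test baskets. By (5), $(|V|+1)^ke^{-2\beta^2n_0}<1$ for large $k$. Hoeffding's inequality and Lemma C.1 therefore give a draw in which every $S$ with $|S|\le k$ hits at most a $1-ye^{-y}+9\beta$ fraction of the baskets. Fix this draw, and create one hitting set user for each basket.

Next draw $z\in[B]^t$ uniformly. For each $j$, add $\mu$ users holding the matroid of Lemma C.2 for $\mathcal D=\{C:\mathrm{tag}(C)_j\ne z_j\}$. A codeword with tag $z$ shows that
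$$\mathrm{Opt}\ge n_0+\mu tk\ge(e+1-\beta)\mu tk.$$

If $S$ does not expose $j$, then all of its heavy codewords lie in the corresponding $\mathcal D$. Its rank in that matroid is then at most $yk+(2/\beta)\beta^2k=(y+2\beta)k$. By (2),
$$F(S)\le(e+9e\beta+2\beta)\mu tk+\mu k\cdot\#\{\text{exposed }j\}.$$
For $\delta\le\beta\epsilon/3$, Lemma B.2 gives $\mathbb EF(S)\le(e+29\beta)\mu tk$. The error at factor $\frac e{e+1}+\eta$ is thus at least $(3\eta-30\beta)\mu tk\ge\eta\mu tk$. Now apply (5). ∎

### C.3 Proof of Theorem 4.3

We use the following result of Dinur et al. (2022) and Panteleev and Kalachev (2022).

**Fact C.3.** There are constants $\rho>0$ and $w$ such that, for infinitely many $k$, there is a binary linear code of length $k$ with these properties. Its dimension and distance are at least $\rho k$. It is defined by parity checks on at most $w$ coordinates each, and each coordinate occurs in at most $w$ checks. Every word at distance $D$ from the code violates at least $\rho D$ checks.

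Let $V=[k]\times\{0,1\}$, and identify words with transversals. Let $t$ be the dimension of the code, and label the codewords bijectively by messages in $\{0,1\}^t$. Put $b=k-\lfloor\rho k/2\rfloor$. Distinct codewords share at most $2b-k$ items.

**Matroids.** For a family $\mathcal D$ of codewords, call $T$ independent if $|T|\le k$ and $|T\cap C|\le b$ for all $C\in\mathcal D$.

To check exchange, let $|T|<|T'|$ with both independent. The equality $|T\cap C|=b$ holds for at most one $C\in\mathcal D$, since two would force $|T|\ge k$. If it holds for none, any item of $T'\setminus T$ extends $T$. If it holds for $C$, then $|T'\setminus C|>|T\setminus C|$, and any item of $T'\setminus(C\cup T)$ extends $T$.

Codewords in $\mathcal D$ have rank at most $b$, and all other codewords have rank $k$.

**Dataset.** Draw $z\in\{0,1\}^t$ uniformly, and let $K=\lceil\mu t/\rho\rceil$. There are three kinds of users.

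- For each $j$, take $\mu$ matroid users whose family $\mathcal D$ consists of the codewords with $j$th message bit different from $z_j$.
- For each check and each assignment to its coordinates that violates it, take $K$ hitting set users. Their basket consists of the items at those coordinates that disagree with the assignment.
- For each position, take $\mu t+w2^wK$ position users.

The codeword with message $z$ maximizes every user's utility, and $\mathrm{Opt}=O(\mu tk)$.

**Private algorithms.** By Lemma B.1, we may assume the output is a word. If it is at distance $D$ from the code, moving to a nearest codeword gains at least $K\rho D$ from the checks. It loses at most $\mu tD$ from the matroids. So we may assume the output is a codeword.

Without group $j$, its $j$th message bit differs from $z_j$ with probability $1/2$. For $\delta\le\epsilon/20$, (1) shows that this probability is at least $1/(2e)-1/20\ge1/8$ on the full dataset. Hence
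$$\mathrm{Opt}-\mathbb EF(S)\ge\mu t(k-b)/8=\Omega(\mu tk).$$
For a constant $\gamma_0$ close enough to $1$, the error is $\Omega(\mu tk)=\Omega(k^2/\epsilon)$. ∎

### C.4 Proof of Theorem 4.4

Choose $\beta\le\eta/12$ with $1/\beta$ an integer, and set $\alpha=\beta^{12}/12$.

**Lemma C.4.** Let $\mathcal D$ be any family of $k$-subsets of $V$ with pairwise intersections at most $\alpha k$. There is a submodular user whose utility $g$ satisfies:

1. $g(C)=(1-3\beta)k$ for all $C\in\mathcal D$.
2. $g(S)\le(1-1/e+\beta)k$ whenever $|S|\le k$ and no member of $\mathcal D$ is heavy for $S$.

*Proof.* For $y\in[0,1/k]^V$, let $s$, $x_C$, and $o_{CC'}$ be the sums of its coordinates over $V$, $C$, and $C\cap C'$. We work on the down-closed region $s\le1/\beta$. There, fewer than $2/\beta^2$ members of $\mathcal D$ have $x_C\ge\beta$. Otherwise inclusion–exclusion would give $s\ge2/\beta-2\alpha/\beta^4>1/\beta$.

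For $x\in[0,1]$, define
$$\psi(x)=-(x-2\beta)_+-\ln\big(1-(x-2\beta)_+\big),\qquad\chi(x)=(x-\beta)_+^2.$$
Both functions are continuously differentiable and nondecreasing. All second derivatives below are right derivatives. We have $\psi''=0$ for $x<2\beta$, and $\psi''=(1+\psi')^2\le1/(4\beta^2)$ for $x\ge2\beta$. Set
$$H=\exp\Big(-s-\sum_{C\in\mathcal D}\psi(x_C)\Big),\qquad Q=\beta^{-6}\sum_{\{C,C'\}}\chi(x_C)\chi(x_{C'})\,o_{CC'}^2,$$
$$\Phi=(1-\beta)(1-H)+\beta^2s-Q.$$
The sum in $Q$ runs over pairs of distinct members of $\mathcal D$. Its purpose is to restore submodularity where they overlap.

*First derivatives.* At most $2\beta^{-4}$ pairs contribute to $\partial_aQ$. Since $\chi\le1$, $\chi'\le2$, and $o_{CC'}\le\alpha$,
$$0\le\partial_aQ\le2\beta^{-10}(4\alpha^2+2\alpha)\le\beta^2.$$
Hence $\partial_a\Phi\ge0$ and $0\le Q\le\beta^2s$. Also $\Phi(0)=0$ and $\partial_a\Phi(0)=1-\beta+\beta^2\le1$.

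*Second derivatives.* Fix items $a,b$, possibly equal. Let $n$ be the number of $C\in\mathcal D$ that contain both and have $x_C\ge2\beta$. Then
$$\partial_b\partial_a(1-H)=H\Big[\sum_{C\ni a,b}\psi''(x_C)-\Big(1+\sum_{C\ni a}\psi'(x_C)\Big)\Big(1+\sum_{C\ni b}\psi'(x_C)\Big)\Big].$$
This is at most $0$ if $n\le1$, and at most $n/(4\beta^2)$ in general.

Every term in the product-rule expansion of $\partial_b\partial_aQ$ is nonnegative. Keep only the terms in which $C$ and $C'$ are among these $n$ sets and both derivatives fall on $o_{CC'}^2$. Since $\chi(x)\ge\beta^2$ for $x\ge2\beta$, we get $\partial_b\partial_aQ\ge n(n-1)/\beta^2$. Thus $\partial_b\partial_a\Phi\le0$ in every case.

Each $\partial_a\Phi$ is continuous, so it is nonincreasing in every coordinate. It follows that $G(S)=k\Phi(\mathbf 1_S/k)$ is monotone and submodular, with marginals at most $1$, on sets of size at most $k/\beta$.

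*Truncation.* If $|S|=k/\beta$, then $G(S)\ge(1-\beta)(1-e^{-1/\beta})k\ge(1-3\beta)k$. Define $g(S)=\min\{G(S),(1-3\beta)k\}$ for $|S|\le k/\beta$, and $g(S)=(1-3\beta)k$ for larger sets. This function is monotone.

Consider the inequality $g(S+a)+g(S+b)\ge g(S)+g(S+a+b)$ for distinct $a,b\notin S$. If $|S|\le k/\beta-2$, it holds because truncation preserves monotone submodularity. Otherwise its left side is twice the maximum of $g$. So $g$ is submodular.

At $C\in\mathcal D$ we have $H\le e^{-1-\psi(1)}=2\beta e^{-2\beta}$. Hence $\Phi\ge(1-\beta)(1-2\beta)\ge1-3\beta$, which proves the first claim. In the setting of the second claim, $H=e^{-s}\ge1/e$, so $\Phi\le1-1/e+\beta^2$. ∎

*Proof of Theorem 4.4.* Assume $|V|/k\ge(e/\alpha)^2$, and let $\ell=\lfloor\alpha k\rfloor+1$. A uniform $k$-subset of $V$ shares at least $\ell$ items with a fixed one with probability at most
$$\binom k\ell\Big(\frac k{|V|}\Big)^\ell\le\Big(\frac{ek}{\alpha|V|}\Big)^\ell\le\Big(\frac k{|V|}\Big)^{\alpha k/2}.$$
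A maximal family $\mathcal C$ with pairwise intersections at most $\alpha k$ therefore has at least $(|V|/k)^{\alpha k/2}$ members. Lemma B.2 applies with $t=\Omega_\eta(k\ln(|V|/k))$.

Draw $z\in[B]^t$ uniformly. For each $j$, create $\mu$ users from Lemma C.4 with $\mathcal D=\{C:\mathrm{tag}(C)_j=z_j\}$. A codeword with tag $z$ gives $\mathrm{Opt}\ge(1-3\beta)\mu tk$.

A user in group $j$ has utility at most $(1-1/e+\beta)k$ unless $j$ is exposed, and at most $k$ in any case. For $\delta\le\beta\epsilon/3$, Lemma B.2 gives $\mathbb EF(S)\le(1-1/e+3\beta)\mu tk$. The error is therefore at least
$$(\eta-6\beta)\mu tk=\Omega_\eta\big(k^2\ln(|V|/k)/\epsilon\big).\qquad∎$$
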